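# A Short Proof of Regret Optimality for Model-Free Learning in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Li (2023) showed that the model-free algorithm Q-SlowSwitch-Adv is regret-optimal in tabular discounted Markov decision processes, with a burn-in time linear in the number of state-action pairs. We give a short, self-contained proof of their theorem for the same algorithm. The main observation is that the switching rule keeps the *squared* staleness of the policy summable. One contraction in $\ell_2$ then bounds the squared confidence widths along the trajectory. This replaces the weighted recursion, the dyadic count of switches and the preliminary regret bound in the original analysis, and no covering argument is needed. The proof also improves the lower-order term from $SA(1-\gamma)^{-8}$ to $SA(1-\gamma)^{-6}$, up to logarithmic factors.

## 1 Introduction

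In online reinforcement learning (RL), an agent has to improve its policy while paying for every poor decision. Model-free methods do so using only a few value tables, which makes them economical in memory. The price is a harder analysis, since each estimate averages targets built from older estimates. In a discounted Markov decision process (MDP), these errors travel along a single trajectory that is never reset.

### 1.1 Regret and Burn-in Cost in Discounted MDPs

Consider $T$ steps in an MDP with $S$ states, $A$ actions and effective horizon $h=1/(1-\gamma)$. Ji and Li (2023) introduced Q-SlowSwitch-Adv, which uses $O(SA)$ memory. Their Theorem 1 states that, with probability at least $1-\delta$,

$$
\mathrm{Regret}(T)\le C_0\Big(\sqrt{SATh^3\iota^3}+SAh^8\iota^{7/2}\Big),\qquad \iota=\log\frac{SAT}{\delta}. \tag{1}
$$

Up to logarithms, the first term matches the lower bound of He, Zhou and Gu (2021), which is stated for a closely related notion of regret. It dominates once $T$ exceeds a burn-in time of order $SAh^{13}$.

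### 1.2 Difficulties in the Existing Analysis

The algorithm reduces variance with a reference function, which is frozen once the confidence interval is narrow. It acts greedily with respect to a table that is refreshed only occasionally. In the original proof, the settling of the reference is bounded through the number of refreshes, the number of refreshes through the regret, and the regret through both. The final reference also enters a noise term and depends on the whole trajectory, so a uniform concentration bound is needed.

### 1.3 Summary of Contributions

We know of no other proof of (1), and so we ask:

> *Can the confidence widths be controlled first, with no knowledge of the regret or of the number of policy switches?*

They can, provided they are measured in $\ell_2$.

**Theorem (informal).** *Q-SlowSwitch-Adv, unchanged, has regret $\widetilde O(\sqrt{SATh^3}+SAh^6)$.*

The proof consists of four lemmas, each using only earlier ones. The only outside results we need are the inequalities of Azuma and Freedman. Table 1 compares the two arguments.

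| Task | Ji and Li (2023) | This paper |
|---|---|---|
| Settling of the reference | Iterated recursion over weight sequences, coupled to the regret | One $\ell_2$ contraction |
| Number of switches | Dyadic pigeonhole argument, coupled to the regret | Cauchy–Schwarz |
| Noise in the reference | Union bound over $T^{SA}$ visit counts, and an epsilon-net | The inequality already used for optimism |
| Total variance | Comparison with $V^{\pi_t}$ through a preliminary regret bound | A telescoping identity |

*Table 1: The main steps of the two proofs.*

### 1.4 Related work

**Optimistic Q-learning.** The learning rate, the $\ell_1$ bound on its weights and the two-sided use of the bonus come from Jin et al. (2018). Dong et al. (2020) and Wei et al. (2020) carried this analysis to a single trajectory. Our $\ell_2$ estimate takes the place of the weighted-sum recursion introduced by Dong et al. Accumulated squared errors of Q-learning also appear in Hao, Jiang and Qiu (2026), in an offline, finite-horizon, KL-regularized setting.

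**Variance reduction.** The reference-advantage update is due to Zhang, Zhou and Ji (2020), and early settlement to Li et al. (2021). Our proof of optimism is a condensed form of the argument in Li et al. (2021) and Ji and Li (2023). The division of visits into phases is also taken from Ji and Li. For episodic MDPs, Zhang, Zheng and Xue (2025) already avoid the covering argument, using the surrogate references of Zheng, Zhang and Xue (2024). We need no surrogate.

**Total variance.** Bounding variances in total along a trajectory is a standard idea (Lattimore and Hutter, 2012; Azar, Osband and Munos, 2017), as is telescoping squared values (Zhang, Ji and Du, 2021). Zamir, Zurek and Chen (2026) bound the cumulative variance of $V^\star$ in their analysis of a model-based algorithm for infinite-horizon MDPs.

## 2 Problem Formulation

The MDP has transition kernel $P$, deterministic rewards $r\in[0,1]$ and discount factor $\gamma\in(0,1)$. For a pair $x=(s,a)$ and a function $f$ on states, write $P_xf=\sum_{s'}P(s'\mid x)f(s')$. The value functions of a stationary policy $\pi$ and the optimal value functions lie in $[0,h]$ and satisfy

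$$
Q^\pi(x)=r(x)+\gamma P_xV^\pi,\qquad Q^\star(x)=r(x)+\gamma P_xV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).
$$

The initial state $s_1$ is arbitrary. At step $t$ the agent chooses a deterministic stationary policy $\pi_t$, plays $a_t=\pi_t(s_t)$, and observes $s_{t+1}\sim P(\cdot\mid x_t)$, where $x_t=(s_t,a_t)$. Its regret is

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star(s_t)-V^{\pi_t}(s_t)\big).
$$

**Notation.** Inequalities between tables, and squares of tables, are entrywise. We write $\lesssim$ for an inequality up to a universal constant. For a sequence indexed by $t=1,\dots,T$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual unnormalized ones.

## 3 Algorithm

Let $H=\lceil 2h\rceil$ and $\eta_n=(H+1)/(H+n)$. To *move $X$ toward $Y$ at rate $\eta$* means to set $X\leftarrow(1-\eta)X+\eta Y$.

**Algorithm 1 (Q-SlowSwitch-Adv; Ji and Li, 2023).** The tables $Q,Q^{\rm UCB},Q^{\rm R},Q^{\rm M},Q^{\rm lazy},V,V^{\rm R}$ start at $h$, and all other tables start at $0$. Every state starts unsettled. For $t=1,\dots,T$:

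1. Let $\pi_t$ be greedy for $Q^{\rm lazy}$, with a fixed rule for ties, and play $a_t=\pi_t(s_t)$. Write $x=x_t$ and $s'=s_{t+1}$. Let $n=n_t$ count the visits to $x$, including this one. Put
$$b_t=c_b\sqrt{h^3\iota/n},\qquad b'_t=c_bh^2\iota^2n^{-3/4}.$$

2. At rate $\eta_n$, move $Q^{\rm UCB}(x)$ toward $r(x)+\gamma V(s')+b_t$, and move $Q^{\rm LCB}(x)$ toward $r(x)+\gamma V^{\rm LCB}(s')-b_t$.

3. At rate $1/n$, move $\mu^{\rm ref}(x)$ and $\sigma^{\rm ref}(x)$ toward $V^{\rm R}(s')$ and its square. At rate $\eta_n$, move $\mu^{\rm adv}(x)$ and $\sigma^{\rm adv}(x)$ toward $(V-V^{\rm R})(s')$ and its square. Let $\nu^{\rm ref}_t$ and $\nu^{\rm adv}_t$ be the two resulting standard deviations $\sqrt{\sigma-\mu^2}$.

4. Set $B^{\rm old}=B(x)$, and then $B(x)\leftarrow c_b\sqrt{\iota/n}\,\big(\nu^{\rm ref}_t+\sqrt h\,\nu^{\rm adv}_t\big)$. At rate $\eta_n$, move $Q^{\rm R}(x)$ toward
$$r(x)+\gamma\big((V-V^{\rm R})(s')+\mu^{\rm ref}(x)\big)+B(x)+\tfrac{1-\eta_n}{\eta_n}\big(B(x)-B^{\rm old}\big)+b'_t .$$

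5. Set $Q(x)\leftarrow\min\{Q(x),Q^{\rm UCB}(x),Q^{\rm R}(x)\}$. Then set $V(s_t)\leftarrow\max_aQ(s_t,a)$ and $V^{\rm LCB}(s_t)\leftarrow\max\{V^{\rm LCB}(s_t),\max_aQ^{\rm LCB}(s_t,a)\}$.

6. If step $t-1$ was a trigger, replace $Q^{\rm lazy}$ by the table $Q$ as it stood at the start of step $t$.

7. Add $Q^{\rm M}(x)-Q(x)$ to $\theta(x)$. If now $\theta(x)>h$, call step $t$ a *trigger*, and set $Q^{\rm M}(x)\leftarrow Q(x)$ and $\theta(x)\leftarrow0$.

8. If $s_t$ is unsettled, set $V^{\rm R}(s_t)\leftarrow V(s_t)$. If moreover $V(s_t)-V^{\rm LCB}(s_t)\le3$, declare $s_t$ *settled*.

**Remark 1.** Only the presentation differs from the original. There, item 6 is implemented by a buffer, which is flushed before the entry of step $t$ is stored. A state is settled when its flag $u^{\rm ref}$ is False. The flag never returns to True, because $V-V^{\rm LCB}$ never increases.

## 4 Main Results

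**Theorem 1.** *Let $c_b$ be a sufficiently large universal constant. There is an absolute constant $C_0$ such that, for every $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies*

$$
\mathrm{Regret}(T)\le C_0\left(\sqrt{\frac{SAT\iota^3}{(1-\gamma)^3}}+\frac{SA\iota^3}{(1-\gamma)^6}\right)
$$

*with probability at least $1-\delta$.*

**Comparison with the original bound.** If $A=1$ the regret is zero, so we assume $A\ge2$ from now on. Then $\iota\ge\log2$. Since $h\ge1$, Theorem 1 implies (1).

**Burn-in time.** The first term dominates when $T\ge SAh^9\iota^3$. The exponent of the horizon in the burn-in time thus falls from $13$ to $9$.

## 5 Analysis

### 5.1 Additional notation

Set

$$
\ell=7\iota,\qquad \rho=1-\frac1{2h},\qquad W=SAh^5\iota^2 .
$$

As $A\ge2$, we have $\ell\ge1$, $e^{-\ell}\le\delta/(32S^2A^2T^2)$ and $\sum_{n\le T}1/n\le2\iota$.

A table with subscript $t$ denotes its value at the start of step $t$. The tables $Q_t,V_t,V^{\rm R}_t,Q^{\rm M}_t$ are non-increasing in $t$, and so is the gap $G_t=V_t-V^{\rm LCB}_t$. Copies of earlier values dominate current values, so $V_t\le V_t^{\rm R}$, $Q_t\le Q_t^{\rm M}$ and $Q_t\le Q_t^{\rm lazy}$. The greedy choice of $a_t$ then gives

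$$
V_t(s_t)\le Q^{\rm lazy}_t(x_t). \tag{2}
$$

If $f_1\ge f_2\ge\cdots$ are tables with $k$ entries in $[0,L]$, then for any indices $j_t$,

$$
\sum_t(f_t-f_{t+1})(j_t)\le\sum_j\sum_t(f_t-f_{t+1})(j)\le kL. \tag{3}
$$

Given $t$, let $t_1<\dots<t_{n_t}=t$ be the visits to $x_t$. Define an averaging operator on sequences by

$$
(\Lambda f)_t=\sum_{i=1}^{n_t}\eta_i^{n_t}f_{t_i},\qquad\text{where}\quad \eta_i^n=\eta_i\prod_{k=i+1}^n(1-\eta_k).
$$

Since $\eta_1=1$, an entry moved toward the targets $f_{t_i}$ at rates $\eta_i$ equals $(\Lambda f)_t$ after step $t$. Lemma 5 in Appendix A shows that

$$
\|\Lambda f\|_q\le2\|f\|_q\quad\text{and}\quad\gamma\|\Lambda f\|_q\le\rho\|f\|_q\qquad(q=1,2). \tag{4}
$$

Let $K$ be the number of triggers. We track the following sequences.

| Meaning | Definition |
|---|---|
| Staleness | $d_t=Q^{\rm lazy}_t(x_t)-Q_{t+1}(x_t)\ge0$ |
| Width at the current pair | $u_t=Q^{\rm lazy}_t(x_t)-Q^{\rm LCB}_{t+1}(x_t)$ |
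| Width at the next state | $y_t=G_t(s_{t+1})$ |
| Expected error at the next state | $e_t=P_{x_t}(V_t-V^\star)$ |
| Drift of the reference | $D_t=\frac1{n_t}\sum_{i\le n_t}P_{x_t}(V^{\rm R}_{t_i}-V^{\rm R}_t)\ge0$ |
| Accumulated bonus | $\beta_t=B_{t+1}(x_t)+(\Lambda b')_t\ge0$ |

### 5.2 Key lemmas

The first lemma gives optimism together with an upper bound on the error. Both come from the same concentration inequality. The proof is in Appendix B.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which*

$$
Q_t^{\rm LCB}\le Q^\star\le Q_t,\qquad 0\le V_t^{\rm LCB}\le V^\star\le V_t\le V_t^{\rm R}\le h\qquad(t\le T+1), \tag{5}
$$

$$
(Q_{t+1}-Q^\star)(x_t)\le\gamma\big(\Lambda(e+D)\big)_t+2\beta_t\qquad(t\le T). \tag{6}
$$

The second lemma is the central one. Its bounds involve neither $K$ nor the regret, and they depend on $T$ only through $\iota$. The proof is in Appendix C.

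**Lemma 2.** *On $\mathcal E$, we have $\|d\|_2\le3h\sqrt{SA}$ and $\|u\|_2^2+\|y\|_2^2\lesssim W$.*

The costs of slow switching and of variance reduction follow from Lemma 2, as shown in Appendices D and E.

**Lemma 3.** *On $\mathcal E$, we have $\|d\|_1+hK\lesssim\sqrt{SATh}+W$.*

**Lemma 4.** *On $\mathcal E$, outside an event of probability at most $\delta/4$, we have $\|D\|_1+\|\beta\|_1\lesssim\sqrt{SATh\iota^3}+W\iota$.*

### 5.3 Proof of Theorem 1

Work on $\mathcal E$. Let $F_t=V_t-V^{\pi_t}$ and $R=\sum_tF_t(s_t)$. By (5), $0\le F_t\le h$ and $\mathrm{Regret}(T)\le R$. By (2) and the Bellman equations,

$$
F_t(s_t)\le Q^{\rm lazy}_t(x_t)-Q^{\pi_t}(x_t)=d_t+(Q_{t+1}-Q^\star)(x_t)+\gamma P_{x_t}(V^\star-V^{\pi_t}).
$$

Sum over $t$ and apply (6) and (4). Since $\gamma\le\rho$, we get

$$
R\le\rho\sum_tP_{x_t}F_t+\|d\|_1+\|D\|_1+2\|\beta\|_1. \tag{7}
$$

Put $\lambda=1/(4h)$, so that $\rho\le(1-\lambda)^2$. Apply Lemma 7 of Appendix A to $F_t(s_{t+1})$, clipped to $[0,h]$. On $\mathcal E$ the clipping changes no entry of $F_t$. Hence, outside an event of probability $e^{-\ell}\le\delta/4$,

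$$
(1-\lambda)\sum_tP_{x_t}F_t\le\sum_tF_t(s_{t+1})+4h^2\ell .
$$

The policy changes at most $K$ times. Using (3) for $V_t$, we obtain

$$
\sum_{t=1}^TF_t(s_{t+1})\le h+\sum_{t=2}^TF_{t-1}(s_t)\le h+R+Sh+hK .
$$

Substituting the last two displays into (7) and using Lemmas 3 and 4 gives

$$
\lambda R\le\|d\|_1+hK+\|D\|_1+2\|\beta\|_1+(S+1)h+4h^2\ell\lesssim\sqrt{SATh\iota^3}+W\iota .
$$

Multiplying by $4h$ yields $R\lesssim\sqrt{SATh^3\iota^3}+SAh^6\iota^3$. The failure probabilities add up to at most $\delta$. ∎

## 6 Discussion

The switching rule of Ji and Li caps the staleness accumulated within a phase. The total over all phases may grow with $T$, but the sum of squares cannot, because it is paid for by the decrease of $Q$. Since the discounted averaging of Q-learning contracts in $\ell_2$ as well as in $\ell_1$, this is enough to separate the confidence widths from the regret. We do not know whether the resulting burn-in time $\widetilde O(SAh^9)$ is tight for this algorithm.

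## Appendix A: Supporting Lemmas

The facts in this appendix are standard. We include proofs of the three lemmas for completeness.

### A.1 Learning Rates

**Lemma 5.** *For $1\le i\le n$ we have $\eta_i^n\le4h/n$. Moreover, $\sum_{i\le n}\eta_i^n=1$, $\sum_{i\le n}\eta_i^n/i\le2/n$, and (4) holds.*

*Proof.* The weights sum to one because $\eta_1=1$. From $1-\eta_k=(k-1)/(H+k)$ we get

$$
\eta_{i+1}^n-\eta_i^n=\frac{H\eta_i^n}{i}\quad(i<n),\qquad H\eta_i^n=(H+n)\eta_i^n-(H+n+1)\eta_i^{n+1}.
$$

The first identity gives $\eta_i^n\le\eta_n\le4h/n$ and $\sum_i\eta_i^n/i\le\eta_n/H+\eta_n/n\le2/n$. The second telescopes to $\sum_{n\ge i}\eta_i^n\le1+1/H$. By Jensen's inequality and an exchange of sums,

$$
\|\Lambda f\|_q^q\le\sum_t(\Lambda|f|^q)_t\le(1+1/H)\|f\|_q^q .
$$

Since $1+1/H\le2$ and $\gamma(1+1/H)\le\rho$, this proves (4). ∎

### A.2 Concentration Lemmas

Let $\mathbb E_i$ denote conditional expectation along a filtration, and let $X_1,\dots,X_n$ be martingale differences. The bounds $L_i$, $L$ and $\sigma^2$ below are deterministic.

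- **Azuma (1967).** If $|X_i|\le L_i$, then $|\sum_iX_i|\le(2\ell\sum_iL_i^2)^{1/2}$ with probability at least $1-2e^{-\ell}$.
- **Freedman (1975).** If $|X_i|\le L$, then the probability that both $\sum_i\mathbb E_{i-1}X_i^2\le\sigma^2$ and $|\sum_iX_i|>\sqrt{2\sigma^2\ell}+2L\ell$ is at most $2e^{-\ell}$.

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be adapted with $|Y_i|\le h$. Let $p,w$ be fixed probability vectors with $w_i\le2p_i$ and $p_i\le\kappa$. Put $\nu^2=\sum_ip_iY_i^2-(\sum_ip_iY_i)^2$. With probability at least $1-(2n+4)e^{-\ell}$,*

$$
\Big|\sum_iw_i(Y_i-\mathbb E_{i-1}Y_i)\Big|\lesssim\nu\sqrt{\kappa\ell}+h(\kappa\ell)^{3/4}.
$$

*Proof.* The left side is at most $2h$, so we may assume $\kappa\ell\le1$. Let $v=\sum_ip_i\mathrm{Var}_{i-1}(Y_i)\le h^2$. The summands are bounded by $4\kappa h$, and their conditional variances add up to at most $4\kappa v$.

Apply Freedman's inequality with $\sigma^2=4\kappa h^2k/n$ for each $k=1,\dots,n$, and use the least $k$ with $v\le h^2k/n$. Since $1/n\le\kappa$, the left side is $\lesssim\sqrt{v\kappa\ell}+h\kappa\ell$.

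Now use Jensen's inequality, followed by Azuma's inequality for $\sum_ip_iY_i^2$ and for $\sum_ip_iY_i$. As $\sum_ip_i^2\le\kappa$,

$$
v\le\sum_ip_i\mathbb E_{i-1}Y_i^2-\Big(\sum_ip_i\mathbb E_{i-1}Y_i\Big)^2\le\nu^2+O\big(h^2\sqrt{\kappa\ell}\big).
$$

Substituting this bound for $v$ proves the claim. ∎

**Lemma 7.** *Let $Y_1,\dots,Y_T\in[0,L]$ be adapted and let $\lambda\in(0,1)$. With probability at least $1-e^{-\ell}$,*

$$
(1-\lambda)\sum_t\mathbb E_{t-1}Y_t\le\sum_tY_t+L\ell/\lambda .
$$

*Proof.* Let $Z_t=\lambda Y_t/L\in[0,\lambda]$. Then $e^{-Z_t}\le1-Z_t+Z_t^2\le1-(1-\lambda)Z_t$, so $\mathbb E_{t-1}e^{-Z_t}\le e^{-(1-\lambda)\mathbb E_{t-1}Z_t}$. Hence $\exp\sum_t\big((1-\lambda)\mathbb E_{t-1}Z_t-Z_t\big)$ has mean at most one, and Markov's inequality finishes the proof. ∎

## Appendix B: Proof of Lemma 1

**Step 1: unrolling the updates.** Write $\varepsilon_t(f)=f(s_{t+1})-P_{x_t}f$. Fix $t$, and let $x=x_t$ and $n=n_t$. Item 2 of the algorithm gives

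$$
\begin{aligned}
(Q^{\rm UCB}_{t+1}-Q^\star)(x)&=\gamma\sum_i\eta_i^n(V_{t_i}-V^\star)(s_{t_i+1})+\gamma\xi^\star_t+(\Lambda b)_t,\\
(Q^{\rm LCB}_{t+1}-Q^\star)(x)&=\gamma\sum_i\eta_i^n(V^{\rm LCB}_{t_i}-V^\star)(s_{t_i+1})+\gamma\xi^\star_t-(\Lambda b)_t,
\end{aligned}\tag{8}
$$

where $\xi_t^\star=\sum_i\eta_i^n\varepsilon_{t_i}(V^\star)$.

Item 4 moves $(Q^{\rm R}-B)(x)$ toward $r(x)+\gamma\big((V-V^{\rm R})(s')+\mu^{\rm ref}(x)\big)+b'_t$ at rate $\eta_n$. Therefore

$$
Q^{\rm R}_{t+1}(x)=r(x)+\gamma\sum_i\eta_i^n\Big[(V_{t_i}-V^{\rm R}_{t_i})(s_{t_i+1})+\frac1i\sum_{j\le i}V^{\rm R}_{t_j}(s_{t_j+1})\Big]+\beta_t .
$$

Splitting each sample into its mean and its noise, we obtain

$$
(Q^{\rm R}_{t+1}-Q^\star)(x)=\gamma\big(\Lambda(e+D)\big)_t+\gamma(\xi_t^{\rm adv}+\xi_t^{\rm ref})+\beta_t, \tag{9}
$$

where

$$
\xi_t^{\rm adv}=\sum_i\eta_i^n\varepsilon_{t_i}(V_{t_i}-V_{t_i}^{\rm R}),\qquad \xi_t^{\rm ref}=\sum_j\omega_j^n\varepsilon_{t_j}(V^{\rm R}_{t_j}),\qquad\omega_j^n=\sum_{i=j}^n\frac{\eta_i^n}{i}.
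$$

By Lemma 5, $\omega^n$ is a probability vector with entries at most $2/n$.

**Step 2: concentration.** Fix a pair $x$ and an integer $n\le T$. The visits to $x$ are stopping times, and the tables used at a visit are known before the next state is drawn. The three noise sums are therefore sums of martingale differences in the visit index, with deterministic weights. If a visit does not occur by time $T$, set its sample to zero. To make the samples bounded, clip the entries of $V-V^{\rm R}$ and $V^{\rm R}$ to $[-h,h]$, in this step of the proof only.

We apply:

- Azuma's inequality to $\xi^\star$, using $\sum_i(\eta_i^n)^2\le4h/n$;
- Lemma 6 to $\xi^{\rm adv}$, with $p=w=\eta^n$ and $\kappa=4h/n$;
- Lemma 6 to $\xi^{\rm ref}$, with $p_i=\kappa=1/n$ and $w=\omega^n$.

Let $\mathcal E$ be the event that these bounds hold for all $x$ and $n$. Its complement has probability at most $SAT(4T+10)e^{-\ell}\le\delta/2$.

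On $\mathcal E$, if the clipping changes no table with subscript at most $t$, then

$$
|\xi^\star_t|\lesssim\sqrt{\frac{h^3\iota}{n_t}},\qquad |\xi_t^{\rm adv}|+|\xi_t^{\rm ref}|\lesssim\sqrt{\frac{\iota}{n_t}}\big(\nu_t^{\rm ref}+\sqrt h\,\nu_t^{\rm adv}\big)+\frac{h^{7/4}\iota^{3/4}}{n_t^{3/4}} .
$$

The implied constants here do not depend on $c_b$. The bonuses $b$ and $b'$ decrease from visit to visit, so $\Lambda b\ge b$ and $\Lambda b'\ge b'$. For large $c_b$ it follows that

$$
|\xi_t^\star|\le(\Lambda b)_t,\qquad|\xi_t^{\rm adv}|+|\xi_t^{\rm ref}|\le\beta_t. \tag{10}
$$

**Step 3: induction.** The bounds (5) hold at $t=1$. Suppose they hold up to $t$. Then the clipping has changed nothing so far, so (10) holds. Also $e_\tau\ge0$ for $\tau\le t$. By (8) and (9),

$$
Q^{\rm LCB}_{t+1}(x_t)\le Q^\star(x_t)\le\min\{Q^{\rm UCB}_{t+1}(x_t),Q^{\rm R}_{t+1}(x_t)\}.
$$

Items 5 and 8 of the algorithm now give (5) at $t+1$. Finally, (6) follows from (9), (10) and $Q_{t+1}(x_t)\le Q^{\rm R}_{t+1}(x_t)$. ∎

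## Appendix C: Proof of Lemma 2

**Step 1: squared staleness.** Let $m_t=Q^{\rm M}_t(x_t)-Q_{t+1}(x_t)\in[0,h]$ be the amount added to $\theta(x_t)$ at step $t$. Divide the visits to each pair $x$ into *phases* by cutting after every trigger at $x$. Let $\Delta_I$ be the total decrease of $Q(x)$ during the phase $I$.

Throughout $I$, the entry $Q^{\rm M}_t(x)$ equals the value of $Q(x)$ at the start of $I$. Hence $m_t\le\Delta_I$ for $t\in I$. No step of $I$ before the last is a trigger, so $\sum_{t\in I}m_t\le2h$. The decreases for one pair add up to at most $h$. Thus

$$
\sum_{t\in I}m_t^2\le2h\Delta_I\qquad\text{and}\qquad\|m\|_2^2\le2SAh^2. \tag{11}
$$

To compare $d$ with $m$, let $\tau$ be the last trigger up to step $t-2$, or $0$ if there is none. With the convention $Q_0^{\rm M}=Q_1^{\rm M}$, item 6 gives $Q_t^{\rm lazy}=Q_{\tau+1}\le Q^{\rm M}_{\tau+1}=Q^{\rm M}_{t-1}$. Therefore

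$$
d_t\le m_t+g_t,\qquad\text{where}\quad g_t=(Q^{\rm M}_{t-1}-Q^{\rm M}_t)(x_t)\in[0,h]. \tag{12}
$$

By (3), $\|g\|_1\le SAh$, so $\|g\|_2^2\le SAh^2$. Together with (11), this gives $\|d\|_2\le3h\sqrt{SA}$.

**Step 2: contraction.** Subtract the two lines of (8) and use $Q_{t+1}(x_t)\le Q^{\rm UCB}_{t+1}(x_t)$. This gives

$$
0\le u_t\le d_t+\big(\Lambda(\gamma y+2b)\big)_t .
$$

By (4), it follows that $\|u\|_2\le\|d\|_2+\rho\|y\|_2+4\|b\|_2$.

By (2) and item 5, $0\le G_{t+1}(s_t)\le u_t$. Applying (3) twice to the tables $G_t^2$, we get

$$
\|y\|_2^2\le h^2+\sum_{t=2}^TG_{t-1}(s_t)^2\le3Sh^2+\sum_{t=2}^TG_{t+1}(s_t)^2\le3Sh^2+\|u\|_2^2 .
$$

Also $\|b\|_2^2=c_b^2h^3\iota\sum_t1/n_t\le2c_b^2SAh^3\iota^2$. Combining these bounds,

$$
(1-\rho)\|u\|_2\le\|d\|_2+h\sqrt{3S}+4\|b\|_2\lesssim\sqrt{SAh^3\iota^2}.
$$

Since $1-\rho=1/(2h)$, we conclude that $\|u\|_2^2\lesssim W$, and then that $\|y\|_2^2\lesssim W$. ∎

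## Appendix D: Proof of Lemma 3

Every trigger ends a phase $I$ with $\sum_{t\in I}m_t>h$, so $hK\le\|m\|_1$. By (12), $\|d\|_1\le\|m\|_1+SAh$. It remains to bound $\|m\|_1$.

Call step $t$ *accurate* if $(Q^{\rm M}_t-Q^\star)(x_t)\le1$. The accurate steps form whole phases. Because $Q$ is non-increasing and stays above $Q^\star$, the decreases $\Delta_I$ over the accurate phases of one pair add up to at most $1$. By (11) and Cauchy–Schwarz,

$$
\sum_{t\text{ accurate}}m_t\le\sqrt{T\cdot2hSA}.
$$

At any other step, $1<m_t+(Q_{t+1}-Q^\star)(x_t)\le m_t+u_t$. Hence $m_t\le m_t(m_t+u_t)\le2m_t^2+u_t^2$. By (11) and Lemma 2, these steps contribute $\lesssim W$ in total. ∎

## Appendix E: Proof of Lemma 4

**Step 1: the reference.** We claim that

$$
0\le V^{\rm R}_t-V_t\le3,\qquad V_t^{\rm R}-V_{t'}^{\rm R}\le G_t^2\quad(t'\ge t). \tag{13}
$$

Suppose first that $s$ is settled at the start of step $t$. Then $V^{\rm R}(s)$ is frozen at a value of at most $V^\star(s)+3\le V_t(s)+3$, and both claims hold at $s$.

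If $s$ is unsettled, then $V^{\rm R}_t(s)=V_t(s)$. Moreover $G_t(s)\ge1$, since this gap equals $h$ if $s$ is unvisited and exceeds $3$ otherwise. By (5), $V_t^{\rm R}(s)-V^{\rm R}_{t'}(s)\le V_t(s)-V^\star(s)\le G_t(s)\le G_t(s)^2$.

**Step 2: the drift.** Use (13), exchange the sums, and apply Lemma 7 with $\lambda=1/2$ to $\min\{y_t^2,h^2\}$. Outside an event of probability $e^{-\ell}$,

$$
\|D\|_1\le\sum_t\frac1{n_t}\sum_{i\le n_t}P_{x_t}G_{t_i}^2\le2\iota\sum_tP_{x_t}G_t^2\le4\iota\big(\|y\|_2^2+2h^2\ell\big)\lesssim W\iota .
$$

**Step 3: the total variance.** Let $v_t=V^\star(s_t)$. By (2) and (5),

$$
v_t\le Q_t^{\rm lazy}(x_t)\le Q^\star(x_t)+u_t\le1+P_{x_t}V^\star+u_t .
$$

In other words, $v_t-v_{t+1}\le1+u_t-\varepsilon_t(V^\star)$. Hence

$$
\sum_t(v_{t+1}-v_t)^2=v_{T+1}^2-v_1^2+2\sum_tv_t(v_t-v_{t+1})\le h^2+2h(T+\|u\|_1)-2\sum_tv_t\varepsilon_t(V^\star).
$$

Here $\|u\|_1\le T+\|u\|_2^2$. By Azuma's inequality, outside an event of probability $2e^{-\ell}$, the last sum has absolute value at most $h^2\sqrt{2T\ell}\le hT+h^3\ell$. By Lemma 2, the right side is therefore $\lesssim h(T+W)$.

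Now put $z_t=V_t^{\rm R}(s_{t+1})-V^\star(s_t)$. By (5) and (13), $|z_t|\le|v_{t+1}-v_t|+y_t+3$. Thus

$$
\|z\|_2^2\lesssim h(T+W). \tag{14}
$$

**Step 4: the bonuses.** An empirical variance is at most the mean squared distance to any constant. The value $V^\star(s_{t_i})$ is the same at all visits to $x_t$, so

$$
(\nu_t^{\rm ref})^2\le\frac1{n_t}\sum_{i\le n_t}z_{t_i}^2\le\frac{Z(x_t)}{n_t},\qquad\text{where}\quad Z(x)=\sum_{\tau\le T:\,x_\tau=x}z_\tau^2 .
$$

By Cauchy–Schwarz,

$$
\sum_t\frac{\nu_t^{\rm ref}}{\sqrt{n_t}}\le2\iota\sum_x\sqrt{Z(x)}\le2\iota\sqrt{SA}\,\|z\|_2 .
$$

By (13), $\nu_t^{\rm adv}\le3$. Summing over each pair and using concavity gives $\sum_tn_t^{-\alpha}\le4(SA)^\alpha T^{1-\alpha}$ for $\alpha\in\{1/2,3/4\}$. With (14) and $\|\Lambda b'\|_1\le2\|b'\|_1$, we obtain

$$
\|\beta\|_1\lesssim\sqrt{SAh\iota^3(T+W)}+\sqrt{SATh\iota}+h^2\iota^2(SA)^{3/4}T^{1/4}.
$$

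The last term is the geometric mean of $\sqrt{SATh\iota^3}$ and $SAh^{7/2}\iota^{5/2}$. Also $\sqrt{SAh\iota^3W}=SAh^3\iota^{5/2}$. Therefore $\|\beta\|_1\lesssim\sqrt{SATh\iota^3}+W\iota$.

The exceptional events in Steps 2 and 3 have total probability at most $3e^{-\ell}\le\delta/4$. ∎
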